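# Transients of Hierarchical Quadratic Programming: The Cost of Strict Priorities under Velocity Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical quadratic programming lets a robot pursue several tasks in a strict order while respecting inequality constraints. This paper asks how far the stability of the resulting control law can be made quantitative. We work in continuous time, with $n$ joints, linear tasks whose stacked Jacobian is orthogonal, a common gain and a unit limit on each joint speed. Such tasks share one goal. If they are all placed at one level, the robot leaves saturation in minimum time.

With one row per level, the worst-case ratio between the time spent in saturation and the largest initial joint error is exactly $2^n-1$. This value is approached by Jacobians arbitrarily close to the identity. With $p\ge2$ levels and $n/p$ large enough, the worst case lies between $(n/p)^{cp}$ and $(1+\sqrt n)^p$, for an absolute constant $c>0$. Finally, for rational data written in binary and one row per level, it is PSPACE-complete to distinguish a nearly time-optimal motion from one with an exponential overshoot. Predicting whether an added joint-range constraint will ever become active is therefore PSPACE-hard.

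## 1 Introduction

A hierarchy of tasks distributes the degrees of freedom of a robot among objectives of unequal importance [Siciliano and Slotine, 1991]. Inequalities were brought into the hierarchy in [Kanoun et al., 2011]. A solver fast enough for whole-body control was then given in [Escande et al., 2014], together with a stability theorem for the closed loop. That paper ends by proposing to predict future constraint activations in order to save computation.

Without inequalities, the convergence of prioritized inverse kinematics was analyzed in [Antonelli, 2009, An and Lee, 2019]. Velocity saturation was considered in [Antonelli et al., 2009], where the commands are limited according to priority and convergence is proved under conditions on the tasks. In [Flacco et al., 2012], each task may take all the joint capability that the preceding ones leave. To our knowledge, the worst-case duration of the transient has not been determined for the hierarchical least-square law. Cascades are known to have large transients when the gains are high [Sussmann and Kokotović, 1991]. The effect studied here occurs with equal gains and tasks that are decoupled outside saturation.

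Prediction is known to be hard in several related models. Stability is undecidable for the Skorokhod problem with a given initial state [Gamarnik and Katz, 2010] and for linear predictive control [Löfberg, 2026]. Following the simplex method [Fearnley and Savani, 2015] or a general Lipschitz differential equation [Kawamura, 2010] is PSPACE-complete. These results do not cover the present controller, which always converges and is specified by a single orthogonal matrix.

In the setting of Sec. 2, the contributions of this paper are:

- we bound the saturation time and the overshoot of every hierarchy, and show that both bounds are sharp for one row per level.
- we show that an exponential slowdown is typical among small rotations of the identity.
- we prove that, with a fixed number $p\ge2$ of levels, the worst slowdown is polynomial in $n$, with a degree proportional to $p$.
- we prove that separating the fast motions from the exponentially slow ones is PSPACE-complete.

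These are properties of the control law, so they hold for every solver that computes it exactly.

The control law is recalled in Sec. 2. The sharp bounds are obtained in Sec. 3, and hierarchies with few levels are treated in Sec. 4. Prediction is the subject of Sec. 5. The more technical proofs are given in the appendices.

## 2 Hierarchies of tasks under velocity limits

### 2.1 Context: regulation of linear tasks

The configuration is $q\in\mathbb R^n$ and the goal is $q=0$. An invertible matrix $J$ is split into row blocks $J_1,\dots,J_p$, which define the task errors $e_k=J_kq$. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, and $B=[-1,1]^n$. The control law is

$$\dot q=F(q),\qquad F(q)=\operatorname*{lex\,argmin}_{u\in B}\ \{\|J_1u+e_1\|,\dots,\|J_pu+e_p\|\}.\tag{1}$$

This is the law (39) of [Escande et al., 2014, Part 2], with the velocity limits at the top and the references $\dot e_k^*=-e_k$. A common gain and a common limit can always be set to 1 by a choice of units. The level holding the limits is not counted in $p$.

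The optimum is unique because $J$ is invertible. By the optimality conditions, the graph of $F$ is a finite union of polyhedra. Thus $F$ is piecewise affine and Lipschitz, and (1) has a unique solution for all times. The hierarchy is called *orthogonal* if $J^TJ=I$.

### 2.2 Stability [Escande et al., 2014]

Theorem 4.3 of [Escande et al., 2014, Part 2] states that the law is stable. The argument given there relies on the monotonicity of $\frac12\sum_k\|e_k\|^2$. This function can in fact increase. Take two levels with

$$J=\frac1{13}\begin{bmatrix}12&-5\\5&12\end{bmatrix},\qquad q=(10,20).$$

The first level asks for $J_1u=-20/13$. The closest feasible value is $-17/13$, reached only at $u=(-1,1)$. Hence $\frac{d}{dt}\frac12\|Jq\|^2=q\cdot u=10$.

Stability itself does hold for (1), as Theorem 3.1 will show. The question is how much the error can grow, and for how long.

### 2.3 Saturation time and excursion

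A level is *satisfied* when its residual $\dot e_k+e_k$ is zero. Let $V_k$ be the common null space of $J_1,\dots,J_k$, with $V_0=\mathbb R^n$. The first $k$ levels are satisfied exactly when $q\in B+V_k$. They then remain satisfied. Indeed, $(e_1,\dots,e_k)$ obeys an autonomous Lipschitz equation, of which the exponential decay is a solution.

We denote by $T_k$ the first time at which $q\in B+V_k$, with $T_0=0$, and set

$$D=|q(0)|,\qquad T=T_p,\qquad R=\sup_{t\ge0}|q(t)|.$$

We call $T$ the *saturation time* and $R$ the *excursion*. After time $T$, the motion is $\dot q=-q$. If $D\le1$, then $T=0$. If $D>1$, the speed limit gives $|q(t)|\le\min\{D+t,\,1+T-t\}$ on $[0,T]$, so that

$$D-1\le R-1\le T,\qquad R\le\tfrac12(D+T+1).\tag{2}$$

For an orthogonal hierarchy with one level, $F$ clips each component of $-q$ to $[-1,1]$. Then $T=D-1$ and $R=D$, which is optimal. The cost of the priorities is therefore measured by

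$$\Gamma(n,p)=\sup\,T/D,$$

taken over all orthogonal hierarchies with $n$ joints and $p$ levels, and all initial points with $D>1$. In particular $\Gamma(n,1)=1$.

## 3 Duration of the transient

### 3.1 Upper bound

The set $J_k(B\cap V_{k-1})$ consists of the task velocities that level $k$ can produce without affecting the preceding levels. It is a symmetric convex body. Let $\alpha_k\ge1$ be the ratio of its outer radius to its inner radius.

If level $k$ has one row, then $\alpha_k=1$. If $J$ is orthogonal, then $\alpha_k\le\sqrt n$, since $J_k^T$ maps the Euclidean unit ball into $B\cap V_{k-1}$ and $\|J_ku\|\le\sqrt n$ on $B$.

**Theorem 3.1.** *Let $J$ be invertible, $D>1$ and $\Pi=\prod_{k=1}^p(1+\alpha_k)$. Then*

$$T\le(\Pi-1)D-1,\qquad R\le\tfrac12\Pi D.$$

*In particular, the goal is globally asymptotically stable. With one row per level, $T<(2^n-1)D$ and $R\le2^{n-1}D$.*

*Proof.* Suppose that $T_{k-1}$ is finite, and write $q(T_{k-1})=w+z$ with $w\in B$ and $z\in V_{k-1}$. Let $r$ be the inner radius at level $k$, and set

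$$\tau=t-T_{k-1},\qquad\theta=\exp(-\tau),\qquad y=e_k-\theta J_kw.$$

For every $u\in B\cap V_{k-1}$, the velocity $-\theta w+(1-\theta)u$ lies in $B$ and satisfies the first $k-1$ levels. Its residual at level $k$ is $y+(1-\theta)J_ku$. The optimal residual, which equals $\dot e_k+e_k=\dot y+y$, thus obeys

$$\|\dot y+y\|\le\max\{0,\ \|y\|-(1-\theta)r\}.$$

Before $T_k$ this residual is nonzero. Hence $\|y\|>(1-\theta)r$ and $\frac d{dt}\|y\|\le-(1-\theta)r$. Integrating from $y=J_kz$ gives

$$(1-\theta)r<\|J_kz\|-r\tau+(1-\theta)r.$$

Therefore $T_k-T_{k-1}\le\|J_kz\|/r\le\alpha_k|z|$.

Let $S_k=D+T_k+1$. For $k=1$ we can take $w=q(0)/D$, so that $|z|=D-1$ and $S_1\le(1+\alpha_1)D$. For $k\ge2$ we have $|z|\le S_{k-1}$, so that $S_k\le(1+\alpha_k)S_{k-1}$. Thus $S_p\le\Pi D$, and (2) completes the proof. □

### 3.2 Small rotations of the identity

When $J=I$, the order of the tasks has no effect. After a small rotation, task $k$ depends slightly on all the joints. While it is saturated, it drives every later joint at full speed, however small the benefit.

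Let $S$ be skew-symmetric with nonzero off-diagonal entries, and let $\sigma_{ik}$ be the sign of $S_{ik}$. With $\psi(x)=\operatorname{sgn}(x)\max\{|x|-1,0\}$, define recursively

$$x_k=q_k(0)-\sum_{i<k}\sigma_{ik}d_i,\qquad d_k=\psi(x_k).\tag{3}$$

**Lemma 3.1.** *Let $J=\exp(\varepsilon S)$, with one row per level, and fix $q(0)$. As $\varepsilon\to0^+$, we have $q_k(T_{k-1})\to x_k$ and $T_k-T_{k-1}\to|d_k|$ for every $k$.*

*Proof.* By Theorem 3.1, $q$ and $T$ are bounded independently of $\varepsilon$. Thus $e=q+O(\varepsilon)$ and $\dot e=\dot q+O(\varepsilon)$, with constants depending on $S$ and $q(0)$.

On $(T_{k-1},T_k)$, the residual of level $k$ is continuous and nonzero, so it has a constant sign $\eta$. The velocity then minimizes $\eta J_ku$ over the $u\in B$ such that $J_iu=-e_i$ for all $i<k$. These equations give $u_i=-e_i+O(\varepsilon)$ for $i<k$, as affine functions of $u_k,\dots,u_n$ with coefficients $O(\varepsilon)$.

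For $i<k$, the value $|e_i|$ is at most $1+O(\varepsilon)$ at time $T_{k-1}$ and decays exponentially. After a delay $O(\varepsilon)$, the limits on $u_1,\dots,u_{k-1}$ therefore hold for all $u_k,\dots,u_n\in[-1,1]$. Up to a constant, the function to minimize is

$$\eta\Big[(1+O(\varepsilon^2))\,u_k+\sum_{j>k}(\varepsilon S_{kj}+O(\varepsilon^2))\,u_j\Big].$$

For small $\varepsilon$, this gives $\dot q_k=-\eta$ and $\dot q_j=-\eta\sigma_{kj}$ for $j>k$.

Let $\tau=T_k-T_{k-1}$. If $\tau$ exceeds the delay, the residual $q_k-\eta+O(\varepsilon)$ vanishes at $T_k$, so $q_k(T_{k-1})=\eta(1+\tau)+O(\varepsilon)$. Otherwise $\tau=O(\varepsilon)$ and $|q_k(T_{k-1})|\le1+O(\varepsilon)$. In both cases, up to $O(\varepsilon)$, the phase lasts $|\psi(q_k(T_{k-1}))|$ and changes each $q_j$, $j>k$, by $-\sigma_{kj}\psi(q_k(T_{k-1}))$. The result follows by induction on $k$. □

### 3.3 The worst case

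**Theorem 3.2.** *Let $S_{ik}=-1$ for $i<k$, let $J=\exp(\varepsilon S)$ with one row per level, and let $q(0)=(D,\dots,D)$ with $D>1$. Then*

$$\lim_{\varepsilon\to0^+}T=(2^n-1)(D-1),\qquad\liminf_{\varepsilon\to0^+}R\ge2^{n-1}(D-1)+1.$$

*Consequently $\Gamma(n,n)=2^n-1$, and the supremum of $R/D$ over the same class is $2^{n-1}$.*

*Proof.* The recursion (3) reads $d_k=D-1+\sum_{i<k}d_i$. Hence $d_k=2^{k-1}(D-1)$ and $x_n=d_n+1$, and Lemma 3.1 gives the limits. Letting $D\to\infty$ matches the bounds of Theorem 3.1. □

For example, take seven joints and $D=2$. With a single level, saturation ends at time 1 and no joint moves away from the goal. With seven levels, in the limit of small rotations, it ends at time 127 and the last joint travels out to 65.

The sign pattern is that of Wilkinson's example for the growth factor of Gaussian elimination [Wilkinson, 1961]. Here the elimination is carried out by the motion of the robot.

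### 3.4 Random rotations

Exponential growth does not require this particular pattern. The next result is analogous to the exponential ill-conditioning of random triangular matrices [Viswanath and Trefethen, 1998]. Its constant is not optimized.

**Theorem 3.3.** *In the setting of Lemma 3.1, let the signs $\sigma_{ik}$, $i<k$, be independent and uniform, and fix $q(0)$ with $|q_1(0)|\ge4$. Let $c=1/864$. With probability at least $1-\exp(-2c(n-1))$,*

$$\lim_{\varepsilon\to0^+}T\ \ge\ \exp(c(n-1))\,(|q_1(0)|-1).$$

*Proof.* Let $W_k=\sum_{i\le k}d_i^2$, so that $W_k\ge9$. Condition on the signs in the columns before $k$, which determine $d_1,\dots,d_{k-1}$. The sum $Z=\sum_{i<k}\sigma_{ik}d_i$ is symmetric, with $\mathbb EZ^2=W_{k-1}$ and $\mathbb EZ^4\le3W_{k-1}^2$. The Paley–Zygmund inequality gives $Z^2\ge W_{k-1}/2$ with probability at least $1/12$.

By symmetry, $x_k^2\ge W_{k-1}/2$ with probability at least $1/24$. In that event $|d_k|\ge|x_k|/2$, so $W_k\ge\frac98W_{k-1}$. Since $W_k$ never decreases,

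$$\mathbb E[W_1/W_n]\le(215/216)^{n-1}\le\exp(-4c(n-1)).$$

We conclude with Markov's inequality and $\lim T=\sum_k|d_k|\ge\sqrt{W_n}$. □

## 4 Hierarchies with few levels

Practical hierarchies have a few levels, each with several rows. We now show that each level can then multiply the saturation time by a power of $n$. The two constructions of this section are used again in Sec. 5.

### 4.1 From a polytope to joint limits

It is easier to design an example when the velocity set can be chosen. Let

$$C=\{v\in\mathbb R^m:\ |a\cdot v|\le1\ \text{ for all }a\in\mathcal A\},$$

where $\mathcal A$ is a finite set of rational vectors that contains the canonical basis. Split the coordinates into consecutive groups $\mathcal G_1,\mathcal G_2,\dots$, choose positive integer weights $\mu_j$, and consider

$$\dot x=\operatorname*{lex\,argmin}_{v\in C}\Big\{\sum_{j\in\mathcal G_1}\mu_j^2(v_j+x_j)^2,\ \sum_{j\in\mathcal G_2}\mu_j^2(v_j+x_j)^2,\ \dots\Big\}.\tag{4}$$

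Let $G=\sum_{a\in\mathcal A}aa^T$, and let $L_i$ be the total bit length of the nonzero entries in row $i$ of $G$.

**Lemma 4.1.** *Suppose that $\|a\|_1\le2$ for all $a\in\mathcal A$, and that $\mu_i^2\ge\sum_j\lceil|G_{ij}|\rceil$ for all $i$. There are a rational orthogonal hierarchy and a rational matrix $A$ such that $q=Ax$ maps the solutions of (4) to solutions of (1), with $|x|\le|Ax|\le2|x|$. The hierarchy has one level per group, preceded by one extra level, which may be split into single rows. It has*

$$n\le|\mathcal A|+O\Big(\sum_i(\mu_i^2+L_i)\Big)$$

*joints, and any larger number can also be obtained. The construction takes time polynomial in $n$ and in the size of the data.*

The extra level couples the joints, so that the robot moves in a section of the cube $B$ that is a copy of $C$. The proof is given in App. A.

### 4.2 An amplifier

The *amplifier* of length $N$ is the system (4) in the variables $x_0,\dots,x_{N-1}$, with the constraints

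$$|v_j|\le1,\qquad|12v_i+3v_j|\le10\quad\text{for }j-i\in\{1,2\}.\tag{5}$$

A variable that returns at full speed forces the next two away at speed $2/3$. The errors then grow like a Fibonacci sequence. This remains true inside a level, provided that the weights decrease fast enough.

**Lemma 4.2.** *Suppose that $\mu_j\ge100\mu_{j+1}$ whenever $j$ and $j+1$ are in the same group. If $x(0)\ge0$ and $x_0(0)=|x(0)|=X\ge2000$, then the amplifier satisfies*

$$\sup_t|x(t)|\ge1.1^NX/22.$$

The proof is given in App. B.

### 4.3 Cost of $p$ levels

**Theorem 4.1.** *There are absolute constants $c,c_0>0$ such that, for $p\ge2$ and $n\ge c_0p$,*

$$(n/p)^{cp}\le\Gamma(n,p)\le(1+\sqrt n)^p.$$

*Proof.* The upper bound follows from Theorem 3.1.

For the lower bound, take an amplifier with $p-1$ groups of $\nu$ variables. Each row of $G$ has at most five nonzero entries, taken from a fixed finite set. Lemma 4.1 thus applies with the weights $\mu100^{\nu-1},\dots,100\mu,\mu$ in each group, for an absolute constant $\mu$. It needs at most $c_1p\,10^{4\nu}$ joints, with $c_1$ absolute. Choose the largest $\nu$ for which this number is at most $n$.

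Start from $x(0)=(X,0,\dots,0)$, so that $D\le2X$. Lemma 4.2 and (2) give $T\ge1.1^{(p-1)\nu}X/22-1$. Letting $X\to\infty$ yields $\Gamma(n,p)\ge1.1^{(p-1)\nu}/44$. When $n/p$ is large enough, $\nu$ is at least a constant times $\log(n/p)$, which proves the claim. □

## 5 Predicting the motion

Since no small bound holds for all hierarchies, one may hope to test a given hierarchy and initial point before running the controller. The following result shows that this is intractable unless P = PSPACE, even with an exponential tolerance.

**Theorem 5.1.** *There is an absolute constant $c>0$ for which the following promise problem is PSPACE-complete. The input is a rational orthogonal matrix $J$, with one row per level, and a rational point $q(0)$ with $D\ge10$, both written in binary. One has to decide between*

1. *$T\le1.01D$, which implies $R\le1.1D$ by (2);*
2. *$R\ge2^{1+cn}D$.*

Membership in PSPACE is proved in App. D. For hardness, we treat the task errors as the contents of fluid queues.

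Fluid queues were used to simulate counter machines in [Gamarnik and Katz, 2010], by means of feedback loops. No such loop is available here, because a level never influences those above it. As in [Kawamura, 2010], we instead evaluate a quantified formula in a layered system. In our case, the layers must also generate the clock, and all their coefficients must be constant.

### 5.1 Evaluating a formula with queues

A *network* is a list of $m$ queues with contents $y_k\ge0$. The input of queue $k$ is an affine form in the rates of the preceding ones:

$$l_k=c_k+\sum_{j<k}a_{kj}\dot y_j.$$

We use two dynamics:

- In the *ideal* network, $\dot y_k=l_k$ when $y_k>0$, and $\dot y_k=\max\{l_k,0\}$ when $y_k=0$.
- In the *regulated* network, $\dot y_k=\max\{l_k,-y_k\}$.

Deciding a formula

$$\Phi=\forall\zeta_1\exists\zeta_2\cdots\forall\zeta_{r-1}\exists\zeta_r\ \varphi(\zeta),$$

where $\varphi$ is a conjunction of $M$ clauses, is PSPACE-complete [Stockmeyer and Meyer, 1973].

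**Lemma 5.1.** *From $\Phi$ one can build, in polynomial time, a network with the following property for every $h>0$. Start with content $h$ in the first queue and the other queues empty. Then the ideal network has a solution on $[0,5h]$ whose rates are constant on each of $P=5^{r+1}M$ equal subintervals. At time $5h$, all queues but the last are empty. The last one contains $h$ if $\Phi$ is true, and $0$ otherwise.*

*Proof.* Consider the binary tree of partial assignments. Give each leaf the value of $\varphi$, and each inner node the NOR of its children. Since $r$ is even, the root has the value of $\Phi$.

*Frames.* Each node of depth $k$ receives a time interval of length $5h_k$, called its frame, where $h_k=5^{-k}h$. Inside a frame, local time runs from 0 to 5 in units of $h_k$. The root has the frame $[0,5h]$. The children with $\zeta_{k+1}$ false and true receive the local parts $[1,2]$ and $[2,3]$, respectively.

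Let $I_k[a,b]$ be the indicator of the local parts $[a,b]$ of all frames of depth $k$. A *signal* is an affine form in the rates of the queues built so far.

*Clock.* The first queue has input $-1$, so its rate is $-I_0[0,1]$. Suppose that $I_k[0,1]$ is a signal, and let $1<\theta\le5$. A queue with input $\theta I_k[0,1]-1$ fills until local time 1 and is empty again at local time $\theta$. Its rate is $\theta I_k[0,1]-I_k[0,\theta]$.

Hence any $I_k[a,b]$ with rational $1\le a<b\le5$ becomes a signal at the cost of at most two queues. The clock of the next depth is

$$I_{k+1}[0,1]=I_k[1,\tfrac65]+I_k[2,\tfrac{11}5].$$

Throughout the frame of a leaf, the signals $I_k[1,2]$ and $I_k[2,3]$ equal the literals $\neg\zeta_{k+1}$ and $\zeta_{k+1}$.

*Tokens.* A token of size $s$ is a negative rectangular pulse of area $s$ followed by a positive one of area $s$. Feed a sequence of such tokens to an empty queue. Each negative pulse leaves the queue empty, and each positive pulse fills it to $s$. The final content is thus $s$ if there was at least one token, and $0$ otherwise.

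*Clauses.* Cut the local interval $[1,3]$ into $2M$ equal pieces, and let $E_1,\dots,E_{2M}$ be the corresponding signals of depth $r$. Clause $i$ gets a queue whose input is $E_{2i-1}-E_{2i}$ minus the sum of its literals.

In the frame of a leaf that falsifies the clause, the rate is $E_{2i-1}-E_{2i}$. At all other times the input is nonpositive and the queue stays empty. Let $Z_r$ be $-M$ times the sum of these $M$ rates. For $k=r$, we obtain the following property:

> $Z_k$ consists of disjoint tokens of size $h_k$, located in the parts $[1,3]$ of the frames of depth $k$. A frame contains a token exactly when its node is false.

*Gates.* Given such a $Z_k$, add two queues with inputs $Z_k-I_k[3,4]$ and $Z_k-I_k[4,5]$. Call their rates $\omega$ and $\omega'$. Both queues are empty at the end of each frame. The difference $\omega-\omega'$ equals $I_k[4,5]-I_k[3,4]$ in the frames of false nodes, and vanishes elsewhere. Therefore

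$$Y_k=I_k[4,5]-I_k[3,4]-(\omega-\omega')$$

consists of one token of size $h_k$ in the frame of each true node. A parent is false exactly when one of its children is true. So $Z_{k-1}=5Y_k$ has the stated property at depth $k-1$.

The last queue has input $Y_0$. All breakpoints are multiples of $h_r/M$. The network has $O(r+M)$ queues, and its coefficients have polynomial bit length and do not depend on $h$. □

### 5.2 Effect of the finite gain

The controller will realize the regulated network. Its distance to the ideal one is bounded independently of the time scale, and so becomes negligible for large $h$. Let $a\ge1$ be an integer bounding every $|c_k|+\sum_j|a_{kj}|$.

**Lemma 5.2.** *From the initial contents of Lemma 5.1, the regulated and ideal contents of each queue differ by at most $K=(5a^2P)^m$ on $[0,5h]$.*

The proof is given in App. C.

### 5.3 Proof of hardness

The inputs of a network contain constant terms, while the polytope in (4) must be symmetric. A saturated task of top priority will supply these terms.

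**Construction.** We use (4) with the variables $x_0,\dots,x_{m+N-1}$, each in its own group. The weights then have no effect, and we take the smallest ones allowed by Lemma 4.1. Let $\rho=1/(2a)$ and

$$g_k(v)=-\rho^kc_kv_0+\sum_{1\le j<k}\rho^{k-j}a_{kj}v_j,\qquad1\le k\le m.$$

We have $|g_k|\le1/2$ on the unit cube. The polytope $C$ is defined by the unit cube, by the amplifier constraints (5) on the last $N$ variables $x_m,\dots,x_{m+N-1}$, and by

$$|v_k-g_k(v)+2v_0|\le2,\qquad1\le k\le m.\tag{6}$$

Initially $x_0=5h+1$, $x_1=\rho h$, and the other variables are zero.

Lemma 4.1 gives an orthogonal hierarchy with one row per level and $n\le n_0+c_2N$ joints. Here $n_0$ is polynomial in the size of $\Phi$ and $c_2$ is absolute. Choose the smallest $N\ge n_0$ with $1.1^{N/2}\ge968\rho^{-m}$, and set $h=10^4\,2^nK\rho^{-m}$. All the data can be computed in polynomial time.

**Motion.** Each constraint gives a lower and an upper bound on its last variable. For $x\ge0$, define $v_0,v_1,\dots$ in turn, taking for $v_k$ the maximum of $-x_k$ and of its lower bounds. Then $v_0=-\min\{x_0,1\}$, $v_k\le1/2$ for $1\le k\le m$, and $v_k\le2/3$ for $k>m$. All the upper bounds are therefore respected.

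Each $v_k$ is optimal given the preceding ones, even when the later constraints are ignored. Hence $v$ is the lexicographic optimum. Since $v\ge-x$, the motion stays in $x\ge0$.

On $[0,5h]$ we have $v_0=-1$, and the lower bound in (6) is $v_k\ge g_k(v)$. The variables $y_k=\rho^{-k}x_k$, $1\le k\le m$, thus follow the regulated network. Since $v_m\ge-1/2$, the variables after $x_m$ stay at zero.

From time $5h+2$ on, we have $|v_0|<1/4$, and the lower bounds in (6) are below $-1$. The amplifier then evolves on its own.

**If $\Phi$ is false.** Lemmas 5.1 and 5.2 give $|x(5h)|\le K$, so $|q(5h)|\le2K$. Applying Theorem 3.1 from that time gives $T\le5h+2^{n+1}K$. Since $D\ge5h$, we obtain $T\le1.01D$.

**If $\Phi$ is true.** At time $5h+2$,

$$x_m\ge\rho^m(h-K)-2\ge\rho^mh/2\ge2000,$$

and the later variables lie in $[0,2]$. Lemma 4.2 gives $R\ge1.1^N\rho^mh/44$. Since $D\le11h$ and $n\le(1+c_2)N$,

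$$R/D\ge2\cdot1.1^{N/2}\ge2^{1+cn}$$

for an absolute $c>0$. □

### 5.4 Future constraint activations

A joint range $[-L,L]$ is enforced in [Escande et al., 2014, Part 2, Eq. (45)] by bounds on the velocity. With unit gain, they read

$$-L-q_i\le\dot q_i\le L-q_i.\tag{7}$$

**Corollary 5.1.** *Add the constraints (7) to the top level of (1). Deciding whether one of them ever holds with equality along the motion is PSPACE-hard, even for orthogonal hierarchies with one row per level.*

*Proof.* Take an instance of Theorem 5.1 and $L=3D/2$. The original motion is unchanged as long as it satisfies (7), and it satisfies (7) strictly at time 0. In the first case $R<L-1$, so (7) stays strict forever. In the second case the original motion leaves $[-L,L]^n$. By continuity, there is a first time at which one of the constraints (7) holds with equality. □

## 6 Conclusion

We have shown that the stability of hierarchical control under velocity limits cannot be upgraded to a transient bound that is polynomial in the number of levels, even for orthogonal linear tasks. With one row per level, the exact constants are $2^n-1$ for the saturation time and $2^{n-1}$ for the excursion. Unless P = PSPACE, no polynomial-time method can estimate the excursion of every such instance within a factor $2^{o(n)}$, or decide which joint-range constraints will be activated. Prediction over a short horizon, or by heuristics, is not excluded.

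The results concern the continuous-time law. The large excursions also require room to move: on a robot with a bounded joint range, they end by activating the joint limits, as in Corollary 5.1. Two questions remain open. The exact degree of growth of $\Gamma(n,p)$ for fixed $p$ is determined only up to a constant factor, and we do not know whether prediction remains hard with a bounded number of levels.

## A Proof of Lemma 4.1

Start with the matrix $A$ whose rows are the vectors of $\mathcal A$. We add rows of 1-norm at most 1 until $A^TA=\operatorname{diag}(\mu_i^2)$. Since $C$ lies in the unit cube, such rows preserve both $C=\{v:|Av|\le1\}$ and $|x|\le|Ax|\le2|x|$. Let $b_1,\dots,b_m$ be the canonical basis.

For each $i<j$ with $G_{ij}\ne0$, add $s=\lceil4|G_{ij}|\rceil$ copies of the row

$$\tfrac12b_i-\frac{2G_{ij}}s\,b_j.$$

This cancels the entry $(i,j)$ of $A^TA$. It increases the entries $(i,i)$ and $(j,j)$ by at most $\lceil|G_{ij}|\rceil$ each. The matrix $A^TA$ is now diagonal, and its entry $(i,i)$ is at most $\mu_i^2$.

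Write the deficit of this entry as an integer plus a fraction $\beta/\gamma\in[0,1)$, where $\log\gamma=O(L_i)$. Copies of $b_i$ supply the integer part. Every power of two is a sum of at most two squares. The binary expansion of $\beta\gamma$ thus writes it as a sum of $O(L_i)$ integer squares $\lambda^2$, with $0\le\lambda\le\gamma$. The rows $(\lambda/\gamma)b_i$ supply the fraction. Finally, append at least $m$ zero rows. The number $n$ of rows is as stated.

The matrix $U=A\operatorname{diag}(1/\mu_i)$ has orthonormal columns. Let $E$ consist of the last $m$ columns of $I_n$, so that $U^TE=0$. Then

$$J=I-(U-E)(U-E)^T$$

is rational and orthogonal, and $JU=E$. Hence $JAx=(0,\dots,0,\mu_1x_1,\dots,\mu_mx_m)$.

The first $n-m$ rows of $J$ form the extra level. Their null space is the range of $A$. At $q=Ax$, their errors vanish and $u=0$ satisfies them, so the optimum has the form $u=Av$ with $v\in C$. This also holds if these rows are split into several levels. For such $u$, the squared residuals of the remaining levels are the costs in (4). □

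## B Proof of Lemma 4.2

Terms whose index is out of range are omitted. Let $C^+$ be the polyhedron defined by the lower bounds in (5) alone:

$$v_j\ge l_j:=\max\{-1,\ -\tfrac{10}3-4v_{j-1},\ -\tfrac{10}3-4v_{j-2}\}.$$

On $C^+$ we have $l_j\le2/3$, with equality if one of the two predecessors has velocity $-1$. A predecessor with velocity at least $-1/2$ has no effect on $l_j$.

**The velocity.** Let $x\ge0$, and let $v$ be the lexicographic optimum over $C^+$. Then

$$-x_j\le v_j\le\max\{-x_j,\ -\tfrac12,\ l_j\}.\tag{8}$$

Indeed, if the first inequality failed we could raise $v_j$, and if the second failed we could lower it slightly. Either move stays in $C^+$, improves the level containing $j$, and leaves the other levels unchanged.

By (8), every $v_j$ is at most $2/3$. So $v\in C$, and $v$ is also the optimum over $C$. Moreover $v_j\ge0$ when $x_j=0$, so the motion stays in $x\ge0$.

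Next, we claim that

$$l_j=-1\ \text{ and }\ x_j>1+4\cdot10^{-4}(x_{j+1}+x_{j+2}+2)\quad\Longrightarrow\quad v_j=-1.\tag{9}$$

Otherwise, lower $v_j$ by a small $\delta$ and raise $v_{j+1}$ and $v_{j+2}$ by $4\delta$. This stays in $C^+$ and does not affect the preceding levels. The cost of the level containing $j$ has derivative at most

$$2\mu_j^2\big[-(x_j-1)+4\cdot10^{-4}(x_{j+1}+x_{j+2}+2)\big]<0$$

with respect to $\delta$, which contradicts optimality.

**The phases.** Let $t_0=0$, and let $t_{j+1}$ be the first time $t\ge t_j$ at which $x_j\le1/2$. We show by induction that $x_i\le1/2$ for all $i<j$ and $t\ge t_j$. If this holds for $j$, then (8) gives $l_j=-1$ from $t_j$ on. Again by (8), $x_j$ is then nonincreasing, and it decreases at a speed between $1/2$ and $1$ until $t_{j+1}$. So $t_{j+1}$ is finite and the statement holds for $j+1$.

Set $s_j=X+t_j$ and $s_{-1}=s_0$. On $[t_j,t_{j+1}]$ we have $|x|\le s_{j+1}$. By (9), $v_j=-1$ on this interval unless $x_j\le1+8\cdot10^{-4}(s_{j+1}+1)$. This exception lasts at most

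$$1+16\cdot10^{-4}(s_{j+1}+1)\le s_{j+1}/400.$$

When $v_j=-1$, both $v_{j+1}$ and $v_{j+2}$ equal $2/3$. During the exception they are at least $-1$. Hence $x_{j+1}$ and $x_{j+2}$ each gain at least $\frac23(s_{j+1}-s_j)-s_{j+1}/200$ over the interval.

**The growth.** Adding the gains of $x_j$ over the preceding phases gives, for $1\le j<N$,

$$s_{j+1}-s_j\ \ge\ x_j(t_j)-\tfrac12\ \ge\ \tfrac23(s_j-s_{j-2})-\frac{s_j}{80}.$$

Since $\frac23(1-1/1.21)-\frac1{80}>0.1$, the inequality $s_j\ge1.21s_{j-2}$ implies $s_{j+1}\ge1.1s_j$. We also have $s_1\ge2X-\frac12\ge1.21s_0$. By induction, $s_{j+1}\ge1.1s_j$ for all $0\le j<N$. Finally,

$$x_{N-1}(t_{N-1})\ge\tfrac12(s_N-s_{N-1})\ge s_N/22\ge1.1^NX/22.\qquad\square$$

## C Proof of Lemma 5.2

Bars denote the ideal solution. Since $|\dot{\bar y}_k|\le|\bar l_k|$, induction shows that all ideal inputs are bounded by $b=a^m$. Fix a queue, drop its index, and set

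$$\Delta=|l-\bar l|,\qquad\delta=\int_0^{5h}\Delta\,dt.$$

The regulated content $y$ is nonnegative because $\dot y\ge-y$.

If $y-\bar y>b$, then $-y<\bar l$, so $\dot y\le\bar l+\Delta\le\dot{\bar y}+\Delta$. If $y<\bar y$, then $\bar y>0$, so $\dot y\ge l\ge\dot{\bar y}-\Delta$. Therefore

$$|y-\bar y|\le b+\delta\quad\text{on }[0,5h].\tag{10}$$

On each of the $P$ subintervals, $\bar y$ is affine, and there are two cases.

- If $\bar y$ is positive in the interior, then $\dot y-\dot{\bar y}\ge-\Delta$.
- If $\bar y$ is identically zero, then $\bar l\le0$, so $\dot y-\dot{\bar y}\le\Delta$.

Either one-sided bound, combined with (10), shows that the integral of $|\dot y-\dot{\bar y}|$ over the subinterval is at most $2(b+\delta)$ plus twice the integral of $\Delta$ over it. Summing gives

$$\int_0^{5h}|\dot y-\dot{\bar y}|\,dt\le4P(b+\delta).$$

Restoring the indices, we have $\delta_1=0$ and $b+\delta_k\le5aP\max_{j<k}(b+\delta_j)$. Hence $b+\delta_k\le a^m(5aP)^m=K$, and (10) concludes the proof. □

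## D Membership in PSPACE

With one row per level, the errors obey $\dot e_k=f_k(e_1,\dots,e_k)$. The value $f_k$ is the projection of $-e_k$ onto an interval. The endpoints of this interval are the values of two linear programs with fixed matrices, whose right-hand sides contain $f_1,\dots,f_{k-1}$.

By duality and Cramer's rule, the endpoints are piecewise affine in these right-hand sides, with coefficients of polynomial bit length. Thus $f$ can be evaluated at a rational point in polynomial time. It also has a Lipschitz constant $\Lambda$, for the maximum norm, of polynomial bit length.

Let $\tilde e$ be a piecewise linear curve with $\tilde e(0)=e(0)$ and $|\dot{\tilde e}-f(\tilde e)|\le\delta$. Since $f_k$ is nonincreasing in $e_k$ and does not depend on the later errors,

$$\frac d{dt}|\tilde e_k-e_k|\le\delta+\Lambda\max_{j<k}|\tilde e_j-e_j|$$

almost everywhere. By Theorem 3.1, it suffices to follow the motion up to the time $H=2^nD$. By induction on $k$, the error on $[0,H]$ is at most $\delta H(1+\Lambda H)^n$.

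A value of $\delta$ with polynomially many bits therefore determines $R$ to within 1. This accuracy is achieved by Euler's method, with a step and rounded slopes that have polynomially many bits. Only the current point, a step counter and the largest value of $|J^T\tilde e|$ so far need to be stored. The two cases of Theorem 5.1 are thus separated in polynomial space. □
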